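\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\cP}{\mathcal P}
\newcommand{\F}{\mathcal F}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}

\title{Stein Moment Matching Beyond Gaussians:\\ Polynomially Many Particles for High-Dimensional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein variational gradient descent (SVGD) seeks particles on which a family of Stein identities holds. Liu and Wang showed that, for a Gaussian target, the identities of linear features determine the mean and covariance. We prove a counterpart for non-Gaussian posteriors in high dimension. For convex regression posteriors with dense designs and small leverage, we give an explicit finite set of features such that \emph{every} distribution nearly satisfying their Stein identities has nearly the posterior moments. We then show that finite-particle SVGD reaches such a distribution, with no rank or convergence assumption. For logistic regression with $N$ Gaussian covariate vectors in dimension $d$, any inverse polynomial accuracy is attained with polynomially many particles and iterations once $N\ge d^{1+\alpha}$, for any fixed $\alpha>0$. Quasi-polynomially many suffice once $N\ge d\,\mathrm{polylog}\,N$. Both ranges extend far below the threshold $N\gg d^2$ for Gaussian approximation.
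\end{abstract}

\section{Introduction}
The purpose of approximate Bayesian inference is usually to compute posterior expectations, above all means and covariances. Stein variational gradient descent (SVGD) \citep{lw16} estimates them by averages over interacting particles. \citet{lw18} explained what these averages get right: at a fixed point they integrate exactly the \emph{Stein matching set}, obtained by applying the Stein operator to the features of the kernel. For a Gaussian target and linear features, this set contains all quadratic polynomials. Liu and Wang suggested that the same mechanism should be useful for posteriors that resemble Gaussians, and proposed designing features to suit the expectations of interest.

It has remained unclear whether this can be done for a non-Gaussian posterior without an exponential cost in the dimension. The Stein matching set then generally misses even the coordinate functions. Finite-particle rates are now known in kernelized Stein discrepancy \citep{sm23,bbg24}, but their conversion to Wasserstein distance in \citet{bbg24} gives an error of order $n^{-c/d}$ with $n$ particles. Sharper analyses use Gaussian targets or closed moment dynamics \citep{lgbp23,bbk26}; see \citet{lmo26} for a recent account. Local kernels are designed for sparse graphical models \citep{wzl18,zhuo18}, whereas a regression likelihood couples all coordinates. The concern is a real one, since SVGD with too few particles badly underestimates variances \citep{ba22}.

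\textbf{Our Results}~~
We study posteriors whose likelihood depends on the parameter $x\in\R^d$ through $N$ linear predictors $a_i^\top x$. In coordinates where the curvature is of order one, the small parameter is $\lambda\ge\max_i|a_i|$, which is about $\sqrt{d/N}$ for a regular design. We use a polynomial kernel of order $K$ in the parameter and in the derivatives of the individual log-likelihood terms.

\emph{i}) Stein matching of order $K=O(r^3)$ determines all moments of a fixed degree up to an error $\lambda^r$. This holds for every distribution that nearly satisfies the identities, however it was produced. In particular it holds for every full-rank fixed point of SVGD. A matching order that grows as a power of $r$ is necessary.

\emph{ii}) SVGD with damped versions of these features, a constant step size and independent initial particles attains this accuracy with $N^{O(r^6)}$ particles and iterations. For logistic regression this is polynomial when $N\ge d^{1+\alpha}$, and quasi-polynomial when $N\ge d\,\mathrm{polylog}\,N$.

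To our knowledge, this is the first guarantee that SVGD computes the moments of a non-Gaussian regression posterior at a cost polynomial in the dimension. It is not a consequence of asymptotic normality. Laplace and Gaussian variational approximations are justified when $N\gg d^2$, and for the Laplace approximation this condition cannot be dropped in general \citep{k23,kr24}. Higher-order Laplace expansions can go further \citep{kk26}, but they describe the posterior itself. We must instead control an arbitrary solution of the Stein identities, which may be supported on points that are atypical for the posterior.

\section{Background}
Let $p\propto e^{-V}$ be a density on $\R^d$. We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm.

\paragraph{Stein's Identity}
The Stein operator maps a vector field $f$ to the function
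$$\cP f=\nabla\cdot f-f^\top\nabla V .$$
It acts on a matrix field row by row, and satisfies $\cP(uf)=u\,\cP f+f^\top\nabla u$ for scalar $u$. For the targets below, $\E_p\cP f=0$ whenever $f$ and $\nabla f$ grow at most polynomially.

\paragraph{Stein Discrepancy with Finite Features}
Let $k(x,x')=\sum_\phi\phi(x)\phi(x')$ be a finite sum, and put $\psi_\phi=\nabla\phi-\phi\nabla V$. The kernelized Stein discrepancy of a distribution $\mu$ is given by
\begin{equation}\label{ksd}
\D_k^2(\mu\,\|\,p)=\sum_\phi|\E_\mu\psi_\phi|^2 .
\end{equation}
The Stein matching set $\F^*$ is spanned by the constants and the coordinates of the $\psi_\phi$.

\paragraph{Stein Variational Gradient Descent}
If $\mu$ is the empirical distribution of $x_1,\dots,x_n$, one step of SVGD is
\begin{equation}\label{svgd}
x_i\gets x_i+\epsilon\,v(x_i),\qquad v(x)=\sum_\phi\phi(x)\,\E_\mu\psi_\phi .
\end{equation}
Note that $\E_\mu\cP v=\D_k^2(\mu\,\|\,p)$. A fixed point has \emph{full rank} if no nonzero function in the span of the features vanishes at every particle. In that case $v\equiv0$, so $\D_k=0$ and $\F^*$ is integrated exactly \citep{lw18}.

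\paragraph{Solving the Stein Equation}
Let $P_t$ be the semigroup of the Langevin diffusion $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t$. If $h$ is smooth with derivatives of polynomial growth, the backward equation gives
\begin{equation}\label{gen}
h-P_Sh=-\int_0^S\cP(\nabla P_uh)\,du .
\end{equation}
This is the generator approach of \citet{barbour90}. Its analysis through derivatives of the flow is familiar from \citet{mg16}. The field in \eqref{gen} need not lie in the span of the features, so the identity does not by itself say anything about SVGD.

\section{Moment Matching for Regression Posteriors}
Section~\ref{sec:model} specifies the targets and the features. Section~\ref{sec:match} shows that their Stein identities determine the moments. Section~\ref{sec:dyn} shows that SVGD satisfies the identities to the required accuracy, and Section~\ref{sec:logit} applies both results to logistic regression.

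\subsection{Targets and Features}\label{sec:model}
After placing the mode at the origin, we consider
\begin{equation}\label{model}
V(x)=\tfrac12x^\top Qx+\sum_{i=1}^N\ell_i(a_i^\top x),\qquad \ell_i(0)=\ell_i'(0)=0 ,
\end{equation}
where $Q$ is symmetric. Let $A$ be the matrix with rows $a_i^\top$.

\begin{ass}\label{ass}
We have $N\ge\max(d,8)$, and there are $L\ge1$ and $\lambda\in[1/N,1)$ with the following properties.

1) $\|Q\|\le L$, $\|A\|\le L$, and $\sup_u|\ell_i^{(j+2)}(u)|\le L^{j+1}j!$ for all $i$ and all $j\ge0$.

2) $|a_i|\le\lambda$ for all $i$.

3) $V$ is convex, and $\nabla^2V(x)\succeq I$ for $|x|\le R:=\sqrt d/\lambda$.
\end{ass}
The design need not be sparse or random. Strong convexity is only required on a ball, so the prior may be weak or flat.

Let $\Psi_K(x)$ list the coordinates of $x$ and the numbers $\ell_i^{(j)}(a_i^\top x)$ for $i\le N$ and $1\le j\le K$. Our kernel is
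\begin{equation}\label{kernel}
k_K(x,x')=\big(1+\Psi_K(x)^\top\Psi_K(x')\big)^K .
\end{equation}
Its features are the monomials of degree at most $K$ in $\Psi_K$, each with a weight of at least one. If all $\ell_i$ vanish and $K=1$, it is the linear kernel of \citet{lw18}. In logistic regression the derivatives of $\ell_i$ are polynomials in the fitted probability, so the features are polynomials in the parameters and the fitted probabilities. Kernels on model predictions have been used in practice by \citet{wrzz19}.

\subsection{Stein Matching Determines the Moments}\label{sec:match}
The accuracy is set by a positive integer $r$ satisfying
\begin{equation}\label{range}
\lambda^r\le1/N,\qquad \lambda\le(r\log N)^{-C_0}.
\end{equation}

\begin{thm}\label{thm:main}
For every $L\ge1$ and integer $s\ge1$, the following holds for all sufficiently large $C_0=C_0(L,s)$. Suppose Assumption~\ref{ass} and \eqref{range} hold, and let $K\ge C_0r^3$. If $\mu$ is any distribution with finite moments and
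$$\D_{k_K}(\mu\,\|\,p)\le N^{-K},$$
then every monomial $h(x)$ of degree at most $s$ satisfies
$$|\E_\mu h-\E_ph|\le\lambda^r .$$
In particular, this holds at every full-rank fixed point of SVGD with kernel $k_K$.
\end{thm}

\paragraph{Remark}
If $\lambda\le N^{-\alpha}$ for a fixed $\alpha>0$, an order $K$ independent of $d$ and $N$ gives any prescribed inverse polynomial accuracy. The entrywise bound then also controls the mean in Euclidean norm and the covariance in Frobenius norm. The proof constructs one element of $\F^*$ that is close to $h$ in $L^1(\mu)$ for all admissible $\mu$ at once.

The exactness found for Gaussians is lost, and $K$ must grow at least as $\sqrt r$.

\begin{pro}\label{pro:lower}
For each $K$ there is $c_K>0$ with the following property. Let $N\ge8$ and $\lambda=N_1^{-1/2}$ for an integer $2\le N_1\le N$. There is a one-dimensional target satisfying Assumption~\ref{ass} with $L=2$, and a distribution $\mu$ with finite moments, such that
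$$\D_{k_K}(\mu\,\|\,p)=0,\qquad|\E_\mu x-\E_px|\ge c_K\lambda^{(K+2)^2}.$$
\end{pro}

\textbf{Idea of the Proof of Theorem~\ref{thm:main}}~~
Under $p$, each predictor $a_i^\top x$ fluctuates by about $\lambda$, which invites a Taylor expansion of $\ell_i$. Under $\mu$, the immediate bound is only $|x|\lesssim\sqrt d$. It allows predictors of size $\lambda\sqrt d$, which is large when $N\ll d^2$. We therefore cannot expand in the predictors before proving the theorem.

Two observations break this circle. First, our features are closed under products and under $\cP$, at the price of a higher order. The Stein identities thus bound the high moments of $\cP f$ for every regular field $f$ built from the features. Second, \eqref{gen} writes each centered predictor as $\cP$ of an averaged Jacobian of the Langevin flow, up to a tiny error. This Jacobian depends on the starting point only through the predictors along the path.

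We replace all these predictors by surrogates of the form $\cP f$. The surrogates are small under every admissible $\mu$, so we may expand in them. They are compared with the true predictors only through a Lipschitz bound, which remains valid for large deviations. The resulting inequality bounds the error by a small multiple of itself, with the loss of one derivative, and can be iterated.

\subsection{SVGD Finds Matching Particles}\label{sec:dyn}
The tolerance in Theorem~\ref{thm:main} makes it unnecessary to reach a fixed point or to verify its rank. To keep the updates bounded, we damp the features by a very wide Gaussian:
\begin{equation}\label{damped}
k(x,x')=\chi(x)\,k_K(x,x')\,\chi(x'),\qquad\chi(x)=e^{-|x|^2/(2\rho^2)},\qquad\rho=N^{7r+2s}.
\end{equation}

\begin{thm}\label{thm:dyn}
For every $L$ and $s$ there are constants $C_0,C'$ with the following property. Suppose Assumption~\ref{ass} and \eqref{range} hold, and let $K=\lceil C_0r^3\rceil$. There are $n_0$, $T$ and $\epsilon$, depending only on $L,s,r,N$, with
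$$n_0,\ T,\ 1/\epsilon\ \le\ N^{C'r^6},$$
for which the following holds. Draw $n\ge n_0$ particles independently from any $q_0$ with $\KL(q_0\,\|\,p)\le N^{2r}$, and run \eqref{svgd} with kernel \eqref{damped}. Let $t$ be independent and uniform on $\{0,\dots,T-1\}$. With probability at least $1-\lambda^r$, all monomials $h$ of degree at most $s$ satisfy
$$\Big|\frac1n\sum_{i=1}^nh(x_i^t)\,\mathbf 1\{|x_i^t|\le R\}-\E_ph\Big|\le\lambda^r .$$
\end{thm}
Taking $h=1$ shows that the indicator discards at most a fraction $\lambda^r$ of the particles. The proof combines Theorem~\ref{thm:main} with the joint entropy argument of \citet{bbg24}.

\subsection{Logistic Regression}\label{sec:logit}
Consider logistic regression with independent covariates $z_1,\dots,z_N\sim\mathcal N(0,I_d)$, coefficient vector $\beta$, and prior $\mathcal N(0,\sigma^2I)$ with $\sigma^2\ge1/N$. Let $\hat\beta$ be the posterior mode.

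\begin{cor}\label{cor:logit}
Fix $b_0$, $s$ and $\gamma\ge1$. There are $c,C>0$ such that, for large $N\ge d(\log N)^C$, the following holds with probability $1-O(1/N)$ over the covariates. For all labels with $|\hat\beta|\le b_0$, Theorems~\ref{thm:main} and~\ref{thm:dyn} apply to $x=c\sqrt N(\beta-\hat\beta)$ and give error at most $N^{-\gamma}$. The kernel has order $O(\log^3N)$, and $\exp(O(\log^7N))$ particles and iterations suffice.

If $N\ge d^{1+\alpha}$ for a fixed $\alpha>0$, the order is bounded and $N^{O(1)}$ particles and iterations suffice.
\end{cor}

\section{Conclusion}
Finitely many Stein identities determine the moments of a high-dimensional regression posterior to high accuracy, well outside the range of Gaussian approximation. Features derived from the likelihood turn this into a polynomial guarantee for SVGD, carrying out the feature design proposed by \citet{lw18} for a standard class of models.

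The result has clear limits. The exponents are large, and we claim no advantage over MCMC. The proof uses the likelihood features in an essential way, so it does not cover the ordinary polynomial or Gaussian kernel in $x$. It also stops a polylogarithmic factor short of the regime in which $N$ is proportional to $d$. We leave these cases open.

\newpage
\appendix
\section{Proof of Theorem~\ref{thm:main}}

\subsection{Conventions}
The letter $C$ denotes constants that depend only on $L$ and $s$. Put
$$m=C_1r,\qquad S=m\log N,\qquad q_*=8m^2 .$$
The integer $C_1\ge s+4$ is fixed at the end of the proof, and the constants $C$ do not depend on it. We choose $C_0$ after $C_1$. By \eqref{range} we may then assume, for each of the finitely many constants $C$ below, that
\begin{equation}\label{small}
CS^C\le\lambda^{-1/8}\le N,\qquad K\ge Cm^3 .
\end{equation}
We also use $N\le\lambda^{-r}$ and $e^{-S}=N^{-m}\le\lambda^m$. The norm of $L^q(\mu)$ is written $\|\cdot\|_q$.

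\paragraph{Derivative norms}
For a smooth tensor-valued function $F$, define the functions of $x$
$$|F|_j=\sum_{a=0}^j\frac{|\nabla^aF|}{a!},\qquad|F|_j'=|F|_j-|F| .$$
Leibniz's rule gives $|FG|_j\le|F|_j|G|_j$ for any tensor product or contraction of $F$ with $G$. Also $|F|'_{j+1}\le|\nabla F|_j\le(j+1)|F|'_{j+1}$. For families indexed by $i\le N$,
\begin{equation}\label{ridge}
\begin{gathered}
\Big|\sum_ia_i\otimes Z_i\Big|_j\le L\,|(Z_i)_i|_j,\qquad|(a_i^\top Z)_i|_j\le L\,|Z|_j,\\
|(u_iZ_i)_i|_j\le(j+1)\max_i|u_i|_j\;|(Z_i)_i|_j .
\end{gathered}
\end{equation}
For scalar $u$ and smooth $\varphi$, expanding $\varphi$ at the value $u(x)$ gives
\begin{equation}\label{comp}
|\varphi\circ u|_j'\le\sum_{a=1}^j\frac{\sup|\varphi^{(a)}|}{a!}\,(|u|_j')^a .
\end{equation}

\paragraph{Size}
A function has \emph{size} at most $a$ if it is a polynomial of degree at most $a$ in $\Psi_a$ whose coefficients have absolute sum at most $N^a$. For tensors we apply this to each entry. Sizes add under products. A sum or integral with total absolute weight at most $N^j$ adds at most $j$. As long as sizes are at most $N$, a partial derivative or an application of $\cP$ adds at most $C$. By \eqref{ksd} and the hypothesis on $\mu$,
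\begin{equation}\label{stein}
|\E_\mu\cP f|\le N^{1-K/2}\qquad\text{for every field $f$ of size at most $K/2$.}
\end{equation}
This is the only property of $\mu$ that we use, apart from finiteness of its moments.

\subsection{Bounds Implied by the Stein Identities}

\begin{lem}\label{lem:tail}
We have $\big\||x|\big\|_{q_*}\le Cm\sqrt d$ and $\E_\mu(2|x|/R)^{q_*}\le\lambda^{q_*/2}$.
\end{lem}
\begin{proof}
Write $q=q_*$ and $r_0^2=2(d+q)$, so that $r_0\le R$ by \eqref{small}. Applying \eqref{stein} to $|x|^qx$ gives
$$\E_\mu\big[|x|^q(x^\top\nabla V-d-q)\big]\le1 .$$
By Assumption~\ref{ass}.3, $x^\top\nabla V\ge|x|\min(|x|,R)$. The integrand is thus at least $(d+q)|x|^q$ for $|x|\ge r_0$, and at least $-(d+q)r_0^q$ elsewhere. Hence $\E_\mu|x|^q\le2r_0^q+1$. The second claim follows from $Cm\lambda\le\lambda^{1/2}$.
\end{proof}

The next lemma is an analogue of Meyer's inequality for the Gaussian divergence. Its integration by parts follows the moment identities of \citet{priv09}. What matters here is that only the identities \eqref{stein} are needed.

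\begin{lem}\label{lem:meyer}
If $f$ is a field of size at most $Cm$, $q\le q_*$ is even, and $j\le4m$, then
$$\big\||\cP f|_j\big\|_q\le S^C\big\||f|_{j+2}\big\|_q+N^{-m}.$$
\end{lem}
\begin{proof}
Let $f_1=f$ and $f_{a+1}=(\nabla f)f_a$, where $\nabla f$ is the Jacobian matrix. Direct differentiation gives
$$f_a^\top\nabla\cP f=\cP f_{a+1}-R_a,\qquad R_a=\tr(\nabla f_a\nabla f)+f_a^\top\nabla^2V\,f .$$
With $M=\max(|f|,|\nabla f|,|\nabla^2f|)$ we have $|R_a|\le CaM^{a+1}$.

Put $I_a=\E_\mu[(\cP f)^{q-a}\cP f_a]$ for $1\le a\le q$. The field $(\cP f)^{q-a}f_a$ has size at most $Cm^3$. By \eqref{stein}, up to errors of at most $N^{1-K/2}$, we have $I_q=0$ and
$$I_a=-(q-a)I_{a+1}+(q-a)\,\E_\mu[(\cP f)^{q-a-1}R_a],\qquad a<q .$$
Let $z=\|\cP f\|_q$ and $y=\|M\|_q$. Since $I_1=z^q$, iteration and H\"older's inequality yield
$$z^q\le C\sum_{a=1}^{q-1}a\,q^az^{q-a-1}y^{a+1}+q^qN^{1-K/2}.$$
If $z$ exceeds a sufficiently large constant times $qy$, the first term on the right is at most $z^q/2$. Since $K\ge Cm^3$, in all cases
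\begin{equation}\label{scalar}
\|\cP f\|_q\le Cq\|M\|_q+N^{-2m}.
\end{equation}

For $a\le j$, apply \eqref{scalar} to $\sum_{\iota\in[d]^a}\varepsilon_\iota\partial_\iota f$ with independent random signs $\varepsilon_\iota$. This field still has size at most $Cm$. For vectors $v_\iota$ in a Hilbert space, Khintchine's inequality places $(\E|\sum\varepsilon_\iota v_\iota|^q)^{1/q}$ between $(\sum|v_\iota|^2)^{1/2}$ and $\sqrt q$ times that quantity. Averaging over the signs therefore gives
$$\big\||(\cP\partial_\iota f)_\iota|\big\|_q\le Cq^{3/2}(a+2)!\,\big\||f|_{a+2}\big\|_q+N^{-2m}.$$
The remaining terms of $\nabla^a\cP f$ have $b\ge1$ derivatives on $\nabla V$. By \eqref{model} and Assumption~\ref{ass}, their total norm is at most
$$C\sum_{b=1}^a\binom ab(b-1)!\,(L\lambda)^{b-1}|\nabla^{a-b}f|\le C\,a!\,|f|_a .$$
Dividing by $a!$ and summing over $a\le j$ proves the lemma.
\end{proof}

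\subsection{The Langevin Flow}
For a continuous path $\omega$ starting at zero, let $X_t^\omega(x)$ solve
$$X_t=x-\int_0^t\nabla V(X_u)\,du+\sqrt2\,\omega_t .$$
We often omit $\omega$. Put
$$J_t=\nabla X_t,\qquad D_{t,i}=\ell_i''(a_i^\top X_t),\qquad H_t=\nabla^2V(X_t)=Q+\sum_iD_{t,i}\,a_ia_i^\top .$$
Then $\dot J_t=-H_tJ_t$ and $J_0=I$. Since $H_t\succeq0$, the map $X_t$ is $1$-Lipschitz.

Let $\E_B$ denote expectation over a Brownian motion $B$. Let $B\oplus_u\omega$ follow $B$ until time $u$ and the increments of $\omega$ afterwards. Applying the semigroup to the function $X_t^\omega$ gives $P_uX_t^\omega=\E_BX_{u+t}^{B\oplus_u\omega}$. Define the constant vector
$$c_t^\omega=(P_SX_t^\omega)(0).$$
By \eqref{gen},
\begin{equation}\label{poisson}
X_t^\omega-c_t^\omega=\big(P_SX_t^\omega-c_t^\omega\big)-\int_0^S\E_B\big[\cP J_{u+t}^{B\oplus_u\omega}\big]\,du .
\end{equation}
It\^o's formula and $x^\top\nabla V\ge0$ give $\E_B|X_t^B(0)|^{q}\le C_q(dt)^{q/2}$, where $C_2=2$. In particular,
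\begin{equation}\label{crude}
|X_t^\omega(x)-c_t^\omega|\le|x|+\sqrt{2dS}.
\end{equation}

\begin{lem}\label{lem:flow}
The following hold for every $\omega$, every $j\le4m$ and every $t\le4mS$.

1) $|\nabla(\theta^\top X_t)|_j\le2|\theta|$ for all $\theta\in\R^d$, and $|D_{t,i}|_j'\le C\lambda$.

2) If $\dot Z_t=-H_tZ_t+F_t$ and $Z_0=0$, then $|Z_t|_j\le2\int_0^t|F_u|_j\,du$.

3) If $t\le3mS$, then $\big\||P_SX_t-c_t|_j\big\|_2\le N^C\lambda^m$. For a monomial $h$ of degree at most $s$, we have $\|P_Sh-P_Sh(0)\|_1\le N^C\lambda^{m/2}$.
\end{lem}
\begin{proof}
Let $\kappa_t(x)\ge0$ be the least eigenvalue of $H_t(x)$. Differentiating the equation in 2) with respect to $x$ gives, for any initial value,
\begin{equation}\label{gronwall}
\frac d{dt}|Z_t|_j\le\Big(-\kappa_t+L^2j\max_i|D_{t,i}|_j'\Big)|Z_t|_j+|F_t|_j .
\end{equation}
We prove 1) and 2) by induction on $j$. The first bound in 1) at order $j-1$ gives $|a_i^\top X_t|_j'\le2\lambda$, and then \eqref{comp} gives $|D_{t,i}|_j'\le C\lambda$. For $j=0$ this quantity is zero. By \eqref{small}, the positive part of the coefficient in \eqref{gronwall} has time integral at most $\log2$, which proves 2). The vector $\nabla(\theta^\top X_t)=J_t^\top\theta$ is obtained by solving the homogeneous equation with coefficients $H_{t-u}$, starting from $\theta$. Therefore
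\begin{equation}\label{decay}
|\nabla(\theta^\top X_t)|_j\le2|\theta|\exp\Big(-\int_0^t\kappa_u\,du\Big),
\end{equation}
which completes the induction.

For 3), stop $X^B(0)$ when its norm reaches $R/2$. On $[0,S]$ its squared norm is at most $2dS\le R^2/8$ plus a martingale with quadratic variation at most $2R^2S$. The probability of stopping before time $S$ is thus at most $\exp(-R^2/(256S))\le e^{-S}$. Otherwise, all paths started from $|x|\le R/2$ remain in the ball of radius $R$, and have $\kappa_u\ge1$ for $u\le S$.

For $|x|\le R/2$, \eqref{decay} now gives $|\nabla(\theta^\top P_SX_t)|_j\le4e^{-S}|\theta|$, and also
$$\E_B|X_S^B(x)-X_S^B(0)|^2\le2e^{-S}|x|^2 .$$
Integrate the first bound along the segment from $0$ to $x$, and use the second with Cauchy--Schwarz and the moments of $X_S^B(0)$. Since $R\le N^{3/2}$, both claims hold pointwise on this ball. Outside it, both quantities are at most $N^C(1+|x|)^s$, and Lemma~\ref{lem:tail} bounds their contribution.
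\end{proof}

\subsection{Surrogates for the Predictors}
We solve \eqref{poisson} and the equation for $J$ by a formal expansion around $c_t$. Let $\bar H_t=\nabla^2V(c_t)$, and let $U_{t,u}$ solve $\partial_tU_{t,u}=-\bar H_tU_{t,u}$ with $U_{u,u}=I$. These matrices do not depend on $x$, and $\|U_{t,u}\|\le1$.

Set $J_t^{(0)}=U_{t,0}$. For $w=1,\dots,m$, define recursively, for all paths and times,
\begin{align*}
Y_t^{(w),\omega}&=-\int_0^S\E_B\big[\cP J_{u+t}^{(w-1),B\oplus_u\omega}\big]\,du,&y_{t,i}^{(w)}&=a_i^\top Y_t^{(w)},\\
\delta_{t,i}^{(w)}&=\sum_{j=1}^w\frac{\ell_i^{(j+2)}(a_i^\top c_t)}{j!}\sum_{\substack{w_1+\dots+w_j=w\\w_1,\dots,w_j\ge1}}y_{t,i}^{(w_1)}\cdots y_{t,i}^{(w_j)},&W_t^{(w)}&=\sum_i\delta_{t,i}^{(w)}a_ia_i^\top,\\
J_t^{(w)}&=-\sum_{v=1}^w\int_0^tU_{t,u}W_u^{(v)}J_u^{(w-v)}\,du .
\end{align*}
None of these functions depends on $\mu$. Their coefficients as polynomials in the features are measurable in $(t,\omega)$.

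\begin{lem}\label{lem:sur}
Let $0\le w\le m$ and $t\le(4m-w)S$, and let $\theta$ be a unit vector. Then $J_t^{(w)}$, and $Y_t^{(w)}$ if $w\ge1$, have size at most $Cm$. For $w\ge1$,
\begin{equation}\label{sur1}
\Big\|\max_i|y_{t,i}^{(w)}|_{4m-2w}\Big\|_{q_*/w}\le\lambda^{w/2+1/4},\qquad\big\||\theta^\top J_t^{(w)}|_{4m-2w}\big\|_{q_*/w}\le\lambda^{w/2}.
\end{equation}
For $w<m$,
\begin{equation}\label{sur2}
\big\||\cP(\theta^\top J_t^{(w)})|_{4m-2w-2}\big\|_{q_*/(w+1)}\le S^C\lambda^{w/2}.
\end{equation}
\end{lem}
\begin{proof}
Unrolling its definition, $J^{(w)}$ is a signed sum over compositions $v_1+\dots+v_l=w$ of time-ordered integrals of
\begin{equation}\label{dyson}
UW^{(v_1)}U\cdots W^{(v_l)}U .
\end{equation}
Each entry is thus a combination of products of $j\le w$ factors $y^{(w_1)},\dots,y^{(w_j)}$ with total weight $w$. For each $j$ the coefficients have total mass at most $N^{Cj}$. If $\sigma_w$ bounds the sizes of $Y^{(w)}$ and $y^{(w)}$, we may therefore take $\sigma_1\le C$ and
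$$\sigma_{w+1}\le C+\max\sum_a(\sigma_{w_a}+C),$$
with the maximum over compositions of $w$. Induction gives $\sigma_w+C\le2Cw$, which proves the claim on sizes.

We prove the estimates by induction. For $w=0$, the field $\theta^\top J^{(0)}$ is constant with norm at most one, so \eqref{sur2} follows from Lemma~\ref{lem:meyer} with $q=q_*$.

Suppose the estimates hold below $w$. By \eqref{sur2} and Minkowski's inequality,
\begin{equation}\label{Yb}
\big\||\theta^\top Y_t^{(w)}|_{4m-2w}\big\|_{q_*/w}\le S^C\lambda^{(w-1)/2}.
\end{equation}
Replacing $\theta$ by $a_i$ gains a factor $\lambda$. Taking a maximum over $i$ costs at most $N^{w/q_*}\le N^{1/(8r)}\le\lambda^{-1/8}$. With \eqref{small}, this gives the first bound in \eqref{sur1}.

There are at most $m^j$ compositions of $v\le m$ into $j$ parts. H\"older's inequality gives, for $v\le w$,
$$\Big\|\max_i|\delta_{t,i}^{(v)}|_{4m-2w}\Big\|_{q_*/v}\le\sum_{j\ge1}L^{j+1}m^j\lambda^{v/2+j/4}\le S^C\lambda^{v/2+1/4}.$$
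Multiply \eqref{dyson} by $\theta^\top$ and apply \eqref{ridge} to its factors from left to right. Another use of H\"older's inequality gives
$$\big\||\theta^\top J_t^{(w)}|_{4m-2w}\big\|_{q_*/w}\le\lambda^{w/2}\sum_{l\ge1}(S^C\lambda^{1/4})^l\le\lambda^{w/2}.$$
Finally, if $w<m$, the interval $[q_*/(w+1),q_*/w]$ has length at least eight. Lemma~\ref{lem:meyer} with an even $q$ in this interval proves \eqref{sur2}. The constants do not accumulate, because \eqref{sur1} contains none.
\end{proof}

\subsection{Comparison with the Flow}
Put
$$Y_t=\sum_{w=1}^mY_t^{(w)},\qquad\hat J_t=\sum_{w=0}^{m-1}J_t^{(w)},\qquad\Delta_t=X_t-c_t-Y_t,\qquad G_t=J_t-\hat J_t .$$

\begin{lem}\label{lem:close}
For every $\omega$ and $t\le S$, we have $\big\||\Delta_t|_1\big\|_2+\big\||G_t|_1\big\|_2\le N^C\lambda^{m/8}$.
\end{lem}
\begin{proof}
For $1\le j\le m+1$, let
$$E_j=\sup_\omega\ \sup_{t\le jS}\ \big\||\Delta_t^\omega|_j\big\|_2 .$$
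By \eqref{crude}, \eqref{Yb} and Lemmas~\ref{lem:tail} and~\ref{lem:flow}, $E_{m+1}\le N^C$. We will bound $E_j$ in terms of $E_{j+1}$. Fix $1\le j\le m$, a path $\omega$ and $t\le(j+1)S$, and omit $t$ where possible.

\emph{The error equations.} Define the row vectors $g_i^{(w)}=a_i^\top J^{(w)}$ and $g_i=a_i^\top\hat J$, and the scalars
$$\eta_i=D_i-\ell_i''(a_i^\top c)-\sum_{v=1}^{m-1}\delta_i^{(v)} .$$
Subtracting the differential equations of $J$ and $\hat J$ gives $G_0=0$ and
\begin{equation}\label{G}
\dot G=-HG-F,\qquad F=\sum_ia_i\Big(\eta_ig_i+\sum_{\substack{1\le v,w<m\\v+w\ge m}}\delta_i^{(v)}g_i^{(w)}\Big).
\end{equation}
Applying $\cP$ to each row gives
\begin{equation}\label{PG}
\frac d{dt}\cP G=-H\,\cP G-\sum_ia_i\,(a_i^\top G)\nabla D_i-\cP F .
\end{equation}
We evaluate $\cP F$ by the product rule, for instance $\cP(\eta_ig_i)=\eta_i\,\cP g_i+g_i\nabla\eta_i$. No Stein identity is applied to $F$ or $G$.

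\emph{The surrogates are small.} Let $b(x)$ be the maximum, over $i\le N$ and $1\le w\le m$, of
$$|y_i^{(w)}|_{m+1}^{1/w},\qquad|g_i^{(w-1)}|_{m+1}^{1/w},\qquad|\cP g_i^{(w-1)}|_{m+1}^{1/w}.$$
By Lemma~\ref{lem:sur} and $|a_i|\le\lambda$, each of these has $L^{q_*}(\mu)$ norm at most $\lambda^{1/2}$. Hence
\begin{equation}\label{b}
\E_\mu b^{q_*}\le3Nm\,\lambda^{q_*/2}.
\end{equation}
Since $v$ has $2^{v-1}$ compositions, we also have $|\delta_i^{(v)}|_{m+1}\le L(2Lb)^v$.

\emph{The set where $b\le\lambda^{1/4}$.} Put $u_i=a_i^\top(c+Y)$. The Taylor series of $\ell_i''$ at $a_i^\top c$ has radius at least $1/L$, and $|a_i^\top Y|_{m+1}\le2b$. The expansion of $\ell_i''(u_i)$ therefore converges in $|\cdot|_{m+1}$. Its nonconstant terms of total weight less than $m$ are exactly the $\delta_i^{(v)}$, and the others contribute at most $\sum_{v\ge m}L(2Lb)^v\le(Cb)^m$.

The rest of $\eta_i$ is
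$$D_i-\ell_i''(u_i)=(a_i^\top\Delta)\int_0^1\ell_i'''\big((1-\tau)u_i+\tau a_i^\top X\big)\,d\tau .$$
The argument of $\ell_i'''$ has $|\cdot|_{m+1}'$ at most $2b+2\lambda$. By \eqref{comp}, the integral has $|\cdot|_{m+1}$ at most $C$, however large $a_i^\top\Delta$ may be. Thus \eqref{ridge} gives
$$|(\eta_i)_i|_{j+1}\le S^C|\Delta|_{j+1}+N(Cb)^m .$$
On this set $|g_i|_{m+1}$ and $|\cP g_i|_{m+1}$ are at most $2b$. Using \eqref{ridge} again,
$$|F|_j+|\cP F|_j\le S^C\lambda^{1/4}|\Delta|_{j+1}+N^C(C\lambda^{1/4})^m .$$

\emph{The set where $b>\lambda^{1/4}$.} Here we only use $|D_i|_{m+1}\le C$, which gives $|F|_j+|\cP F|_j\le N^CC^m(1+b)^{2m}$. On this set $(1+b)^{4m}\le2^{4m}(b\lambda^{-1/4})^{q_*}$. By \eqref{b}, the contribution to the $L^2(\mu)$ norm is at most $N^CC^m\lambda^{q_*/8}\le N^C\lambda^m$.

\emph{Iteration.} The two sets together give
$$\big\||F|_j+|\cP F|_j\big\|_2\le S^C\lambda^{1/4}E_{j+1}+N^C\lambda^{m/8},$$
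uniformly in $\omega$ and $t\le(j+1)S$. Apply Lemma~\ref{lem:flow}.2 first to \eqref{G} and then to \eqref{PG}. The middle term of \eqref{PG} has $|\cdot|_j$ at most $S^C\lambda|G|_j$, so
\begin{equation}\label{Gb}
\big\||G_t|_j+|\cP G_t|_j\big\|_2\le S^C\lambda^{1/4}E_{j+1}+N^C\lambda^{m/8},\qquad t\le(j+1)S .
\end{equation}
By \eqref{poisson} and the definition of $Y$,
$$\Delta_t^\omega=\big(P_SX_t^\omega-c_t^\omega\big)-\int_0^S\E_B\big[\cP G_{u+t}^{B\oplus_u\omega}\big]\,du .$$
For $t\le jS$, Lemma~\ref{lem:flow}.3, \eqref{Gb} and \eqref{small} now give
$$E_j\le\lambda^{1/8}E_{j+1}+N^C\lambda^{m/8}.$$
Iterating from $E_{m+1}\le N^C$ yields $E_1,E_2\le N^C\lambda^{m/8}$. The bound on $G$ is \eqref{Gb} with $j=1$.
\end{proof}

\subsection{Completion of the Proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h$ be a monomial of degree at most $s$. With all quantities taken along the Brownian path $B$, define
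$$f_h=-\int_0^S\E_B\big[\hat J_u^\top\nabla h(c_u+Y_u)\big]\,du .$$
By \eqref{crude}, $\E_B(1+|c_u|)^s\le N^C$. Hence $f_h$ has size at most $Cm$ by Lemma~\ref{lem:sur}. Since $\nabla P_uh=\E_B[J_u^\top\nabla h(X_u)]$, identity \eqref{gen} gives
$$h-P_Sh(0)-\cP f_h=\big(P_Sh-P_Sh(0)\big)-\int_0^S\E_B[\cP Z_u]\,du ,$$
where
$$Z_u=G_u^\top\nabla h(c_u+Y_u)+J_u^\top\big(\nabla h(X_u)-\nabla h(c_u+Y_u)\big).$$
Using $|\nabla V|\le C|x|$, \eqref{crude} and Lemma~\ref{lem:flow}.1, we have the crude bound
$$|\cP Z_u|\le N^C\big(|G_u|_1+|\Delta_u|_1\big)\big(1+|x|+|c_u|+|Y_u|_1\big)^{s}.$$
By Lemma~\ref{lem:tail} and \eqref{Yb}, the last factor has $L^2(\mu)$ norm at most $N^C(1+|c_u|)^s$. Cauchy--Schwarz and Lemmas~\ref{lem:flow}.3 and~\ref{lem:close} give
$$\|h-P_Sh(0)-\cP f_h\|_1\le N^C\lambda^{m/8}\le\lambda^{(C_1/8-C)r}.$$
Choose $C_1$ so that the right side is at most $\lambda^r/4$. By \eqref{stein}, $|\E_\mu h-P_Sh(0)|\le\lambda^r/2$.

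The target $p$ has exponential tails and zero Stein discrepancy, so the same bound holds with $p$ in place of $\mu$. Subtracting the two proves the theorem.
\end{proof}

\section{Proof of Proposition~\ref{pro:lower}}
\begin{proof}
Take $Q=2$, and $a_i=\lambda$ and $\ell_i(u)=1-\cos u$ for $i\le N_1$. Let the other terms vanish. Then $V'=2x+\lambda^{-1}\sin\lambda x$ and $1\le V''\le3$, so Assumption~\ref{ass} holds with $L=2$.

A function in the span of the features has the form $f=\sum_{|b|\le K}f_b(x)e^{\mathrm ib\lambda x}$, where $f_b$ is a polynomial of degree at most $K-|b|$. For a constant $c$, the function $u=x-c-\cP f$ has the same form with $K+1$ in place of $K$. Let $\varepsilon$ be the largest absolute value of its coefficients.

The component of $\cP f$ at frequency $b+1$ is
$$f_{b+1}'+\big(\mathrm i(b+1)\lambda-2x\big)f_{b+1}-\frac{f_b-f_{b+2}}{2\mathrm i\lambda}.$$
Descending from $b=K$ to $b=0$ shows that these $f_b$ have coefficients at most $C_K\varepsilon$. The same holds for negative $b$ by symmetry. In fact each step multiplies the new terms by $2\lambda$, so the bound is $C_K\lambda\varepsilon$. All coefficients of $\cP f$ are then at most $C_K\varepsilon$. The coefficient of $x$ in $u$ is at least $1-C_K\varepsilon$ in absolute value, and hence $\varepsilon\ge c_K$.

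The function $u$ is annihilated by $\prod_{|b|\le K+1}(\partial_x-\mathrm ib\lambda)^{K+2-|b|}$, an operator of order $D=(K+2)^2$. In the variable $\lambda x$ this equation does not depend on $\lambda$, so its initial data control its coefficients. Therefore $\max_{j<D}|u^{(j)}(0)|\ge c_K\lambda^{D}$. The operators for $0\le\lambda\le1$ are monic and form a compact family, so the $L^1[-1,1]$ norm of a solution controls its initial data. It follows that $x$ has $L^1[-1,1]$ distance at least $c_K\lambda^D$ from $\F^*$.

By the Hahn--Banach theorem there is a function $\zeta$ supported on $[-1,1]$, with $|\zeta|\le1$, that annihilates $\F^*$ and has $\int x\zeta\,dx\ge c_K\lambda^D$. On $[-1,1]$ the density $p$ is bounded below by an absolute constant $c_0>0$. The density $\mu=p+c_0\zeta$ has the required properties.
\end{proof}

\section{Proof of Theorem~\ref{thm:dyn}}
\begin{proof}
Take $C_0$ large enough for Theorem~\ref{thm:main} to apply with $L+1$ and $2r$ in place of $L$ and $r$. Then $K\le N$ and $\rho\le N^K$.

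Each entry of $\Psi_K$ and its first two derivatives are bounded by $N^{CK}(1+|x|)$. Because of the damping, the arrays $(\phi)$, $(\nabla\phi)$, $(\psi_\phi)$ and $(\nabla\psi_\phi)$ of the kernel \eqref{damped} have norm at most $\Gamma=N^{CK^2}$, uniformly in $x$.

\emph{Entropy decrease.} Write one step on $\R^{nd}$ as $\mathbf x\mapsto\mathbf x+\epsilon\mathbf v(\mathbf x)$. The matrix $\nabla\mathbf v$ is the sum of a block diagonal matrix with blocks $\nabla v(x_i)$ and a matrix with blocks $n^{-1}\sum_\phi\phi(x_i)\nabla\psi_\phi(x_j)$. Each has operator norm at most $\Gamma^2$, and the trace of the second is at most $\sqrt d\,\Gamma^2$ in absolute value. For $\epsilon\le1/(4\Gamma^2)$ the step is a diffeomorphism, and
$$\log\det(I+\epsilon\nabla\mathbf v)\ge\epsilon\sum_i\nabla\cdot v(x_i)-\epsilon\sqrt d\,\Gamma^2-4\epsilon^2nd\,\Gamma^4 .$$
Also $V(x_i+\epsilon v(x_i))\le V(x_i)+\epsilon\,v(x_i)^\top\nabla V(x_i)+C\epsilon^2\Gamma^4$.

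Let $\mu_t$ be the empirical distribution after $t$ steps, and let $n\mathcal H_t$ be the relative entropy of the joint law of the particles with respect to $p^{\otimes n}$. A change of variables and the identity $\E_{\mu_t}\cP v=\D_k^2(\mu_t\,\|\,p)$ give
$$\mathcal H_{t+1}\le\mathcal H_t-\epsilon\,\E\,\D_k^2(\mu_t\,\|\,p)+\epsilon N\Gamma^2/n+C\epsilon^2N\Gamma^4 .$$
Set
$$\tau=4N^{2K+5r},\qquad n_0=\lceil\tau N\Gamma^2\rceil,\qquad T=\lceil C\tau^2N\Gamma^4\rceil,\qquad\epsilon=\tau/T .$$
These satisfy the stated bounds. Summing over the steps gives $\mathcal H_t\le N^{2r}+2$ for all $t\le T$. For the uniform random $t$, it also gives $\E\,\D_k^2(\mu_t\,\|\,p)\le N^{3r}/\tau$.

\emph{Location of the particles.} Convexity gives $V(x)/2\ge V(x/2)$, so $\E_pe^{V/2}\le2^d$. The variational inequality for relative entropy yields $\E\,\E_{\mu_t}V\le2\mathcal H_t+2d\log2$. Since $|x|\le1+2V(x)$, we obtain $\E\,\E_{\mu_t}|x|\le N^{3r}$. By Markov's inequality, with probability at least $1-2N^{-2r}\ge1-\lambda^r$, the distribution $\mu=\mu_t$ satisfies
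$$\D_k(\mu\,\|\,p)\le\tfrac12N^{-K},\qquad\E_\mu|x|\le N^{5r}.$$
We work on this event.

\emph{Removing the damping.} Let $\tilde\mu\propto\chi\mu$ and $\tilde p\propto\chi p$. Since $1-\chi(x)\le|x|/\rho$, the total variation distance between $\mu$ and $\tilde\mu$ is at most $1-\E_\mu\chi\le N^{-2r-2s}$. The same bound holds for $p$ and $\tilde p$.

The target $\tilde p$ is obtained by adding $\rho^{-2}I$ to $Q$, so it satisfies Assumption~\ref{ass} with $L+1$. Its Stein operator $\tilde\cP$ satisfies $\cP(\chi f)=\chi\tilde\cP f$. Consequently,
$$\D_{k_K}(\tilde\mu\,\|\,\tilde p)=\frac{\D_k(\mu\,\|\,p)}{\E_\mu\chi}\le N^{-K}.$$
Theorem~\ref{thm:main} gives $|\E_{\tilde\mu}h-\E_{\tilde p}h|\le\lambda^{2r}$.

Let $h_R=h\mathbf 1\{|x|\le R\}$, so that $|h_R|\le R^s\le N^{2s}$. By Lemma~\ref{lem:tail}, replacing $h$ by $h_R$ changes its expectation under each of $\tilde\mu$, $\tilde p$ and $p$ by at most $\lambda^{2r}$. The two total variation bounds each contribute at most $2N^{-2r}$. Altogether $|\E_\mu h_R-\E_ph|\le8\lambda^{2r}\le\lambda^r$.
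\end{proof}

\section{Proof of Corollary~\ref{cor:logit}}
\begin{proof}
We use the following bound \citep{ds01}. With probability at least $1-2e^{-u^2/2}$, all singular values of an $N'\times d$ standard Gaussian matrix, $N'\ge d$, lie within $\sqrt d+u$ of $\sqrt{N'}$.

For large $N$ there are at most $e^{0.1N}$ subsets of at least $0.98N$ observations. Take $u=\sqrt N/2$ and a union bound, and use Gaussian concentration for the row norms. With probability $1-O(1/N)$,
$$\max_i|z_i|\le3\sqrt{d+\log N},\qquad\sum_{i=1}^Nz_iz_i^\top\preceq9NI,\qquad\sum_{i\in\mathcal I}z_iz_i^\top\succeq\frac N9I\quad\text{whenever }|\mathcal I|\ge0.98N .$$
If $|\beta|\le b_0+1$, the second inequality shows that at most $0.02N$ indices have $|z_i^\top\beta|>22(b_0+1)$. At the other indices the logistic loss has second derivative bounded below. By the third inequality, the negative log-posterior has Hessian at least $c^2NI$ for such $\beta$, where $c=c(b_0)\in(0,1]$.

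In the coordinates $x=c\sqrt N(\beta-\hat\beta)$ we have $a_i=z_i/(c\sqrt N)$, $\|A\|\le3/c$ and $\|Q\|\le1/c^2$. The linear terms cancel at the mode, which gives the form \eqref{model}. The sigmoid is bounded on a complex strip, so Cauchy's estimate gives the derivative bounds. Take $\lambda=3c^{-1}\sqrt{(d+\log N)/N}$. Then $|x|\le\sqrt d/\lambda$ implies $|\beta-\hat\beta|\le1$, and Assumption~\ref{ass} holds with $L=L(b_0)$.

Finally let $r=\lceil\gamma\log N/\log(1/\lambda)\rceil=O(\log N)$. Condition \eqref{range} holds when $N\ge d(\log N)^C$ with $C$ large enough and $N$ large. If $N\ge d^{1+\alpha}$, then $r$ is bounded in terms of $\alpha$ and $\gamma$. The claims follow from Theorems~\ref{thm:main} and~\ref{thm:dyn}.
\end{proof}

\end{document}
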